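# A Dimension-Free Gap Between Spheres and Finite Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular polygons approximate the circle arbitrarily well, but no round sphere of dimension at least two is a Gromov–Hausdorff limit of finite homogeneous metric spaces. The uniform gap problem asks whether the distance stays bounded away from zero as the dimension grows. The existing approach replaces approximate isometries of the sphere by linear ones, which costs a factor logarithmic in the dimension. We show that the gap is uniform. To this end, we treat the symmetrized inner product as a misspecified kernel and use error bounds that depend only on the inputs actually used. These yield an exact representation of exponential dimension, which suffices for an argument based on the classification of finite simple groups. As a consequence, the diameter gap for quotients of spheres by finite groups persists under perturbations of a fixed size.

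## 1 Introduction

A metric space is homogeneous if its isometry group acts transitively. Vertex-transitive graphs and orbits of finite matrix groups are the basic finite examples. Their possible limits are very restricted: a closed connected manifold that is such a limit must be a torus (Gelander 2013). In particular, each sphere of dimension at least two has a positive distance from all finite homogeneous spaces.

This argument uses compactness and says nothing about how the distance depends on the dimension. Whether it has a positive lower bound is the uniform Gromov–Hausdorff gap problem of Benjamini (2026). For orbits of finite orthogonal groups inside the sphere, a uniform bound is known. An abstract space close to the sphere, however, only provides approximate isometries, and in high dimension these can be far from all linear maps, cf. Section 2.3.

In this work we solve the problem without linearizing these maps. Our starting point is the treatment of Gaussian process regression by Fiedler, Scherer, and Trimpe (2021). They allow two kernels to differ by a uniformly small amount, and they compute error bounds *a posteriori*, from the realized inputs and with a freely chosen nominal noise variance. In our setting, one kernel carries the geometry of the sphere and the other carries the group action. Bounds of this kind let us pass between the two with constants that do not depend on the dimension.

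## 2 Background

### 2.1 Kernels and Gaussian Process Regression

Let $\tilde k$ be a real positive semidefinite kernel on a finite set $X$. Let $V$ be its reproducing kernel Hilbert space and put $\Phi(x)=\tilde k(\cdot,x)$. For inputs $x_1,\dots,x_N$ and nominal noise variance $\lambda>0$, the posterior variance of Gaussian process regression has the two standard forms

$$
\sigma^2(x)=\min_{w\in\mathbb R^N}\Big\{\Big\|\Phi(x)-\sum_i w_i\Phi(x_i)\Big\|^2+\lambda\|w\|_2^2\Big\}
=\lambda\langle\Phi(x),(\Sigma+\lambda I)^{-1}\Phi(x)\rangle, \tag{1}
$$

where $\Sigma=\sum_i\Phi(x_i)\otimes\Phi(x_i)$. If a group $G$ acts on $X$ and preserves $\tilde k$, then it acts orthogonally on $V$ by $g\Phi(x)=\Phi(gx)$.

### 2.2 Fixed-Dimension and Uniform Gaps

Give the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ its geodesic metric, and define

$$
\delta_n=\inf\{d_{GH}(X,\mathbb S^n): X\text{ a finite homogeneous metric space}\}.
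$$

We have $\delta_1=0$ and $0<\delta_n\le\pi/2$ for $n\ge2$. The question is whether $\inf_{n\ge2}\delta_n>0$.

We need only one property of the Gromov–Hausdorff distance. If $d_{GH}(X,\mathbb S^n)<\gamma$, then some map $\phi:X\to\mathbb S^n$ has $2\gamma$-dense image and changes distances by at most $2\gamma$.

### 2.3 Related Work

Limits of finite homogeneous spaces were studied by Gelander (2013) and by Benjamini, Finucane, and Tessera (2017). For linear actions, Green (2020) proved that a finite transitive subset of $\mathbb S^n$ has width $O(1/\sqrt{\log n})$. Gorodski et al. (2023) established a dimension-free diameter gap for quotients of round spheres. Both results depend on the classification of finite simple groups, and both require an exact action on the sphere.

The closest work is Benjamini (2026). It uses a stability theorem of Cuesta (2019), which approximates an almost inner-product-preserving map by a linear one with a loss logarithmic in the dimension. This requires an error that tends to zero as $n$ grows. For individual near-isometries, a logarithmic loss is unavoidable (Matoušková 2002; Kalton 2003). We are not aware of an earlier dimension-free lower bound on $\delta_n$.

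Several of our steps adapt known ideas. The hypothesis of uniformly close kernels is that of Fiedler, Scherer, and Trimpe (2021, Theorem 5), although we prove the estimates we need directly. The $\ell_1$ estimate behind Proposition 4 also appears in Cuesta and Wolf (2019, Lemma 2). Proposition 5 is an analogue of Newman's theorem on actions with small orbits. The reduction through the generalized Fitting subgroup is standard for finite linear groups and is also used by Green.

## 3 A Dimension-Free Gap

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that $d_{GH}(X,\mathbb S^n)\ge c$ for every $n\ge2$ and every finite homogeneous metric space $X$.*

The key observation is that a good approximation would produce two uniformly close kernels, one of them exactly invariant.

**Definition 2.** An *$\epsilon$-model* of $\mathbb S^n$ consists of a finite group $G$ acting transitively on a set $X$, a map $\phi:X\to\mathbb S^n$ whose image is $\epsilon$-dense in the Euclidean distance, and a $G$-invariant positive semidefinite kernel $\tilde k$ with $\tilde k(x,x)=1$, such that

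$$
\max_{x,y\in X}|k(x,y)-\tilde k(x,y)|\le\epsilon,\qquad\text{where } k(x,y)=\langle\phi(x),\phi(y)\rangle .
$$

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that no sphere $\mathbb S^n$ with $n\ge2$ has an $\epsilon_0$-model.*

*Proof of Theorem 1.* Suppose $d_{GH}(X,\mathbb S^n)<\gamma$. Take $\phi$ from Section 2.2, and let $G$ be the isometry group of $X$. Both $k(x,y)$ and

$$
\tilde k(x,y)=\frac1{|G|}\sum_{g\in G}k(gx,gy)
$$

are within $2\gamma$ of $\cos d_X(x,y)$. We obtain a $4\gamma$-model, so we can take $c=\epsilon_0/4$. ∎

From now on we consider an $\epsilon$-model with $n\ge2$. We use $V$ and $\Phi$ from Section 2.1 and write

$$
d=n+1,\qquad D=200^d,\qquad \eta=\sqrt\epsilon .
$$

We always assume $0<\eta\le10^{-3}$.

### 3.1 Bounds under Kernel Misspecification

On the sphere, a linear combination of points is a multiple of another point. The first result transfers this property to the invariant kernel. The error depends on the weights, but not on the dimension or the number of inputs.

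**Proposition 4.** *For every real combination $v=\sum_iw_i\Phi(x_i)$ there is $y\in X$ with*

$$
\big\|v-\|v\|\Phi(y)\big\|\le5\eta\|w\|_1 .
$$

*Proof.* For all weights and inputs, Definition 2 gives

$$
\bigg|\,\Big\|\sum_i w_i\Phi(x_i)\Big\|^2-\Big\|\sum_i w_i\phi(x_i)\Big\|^2\bigg|\le\epsilon\|w\|_1^2. \tag{2}
$$

Put $u=\sum_iw_i\phi(x_i)$ and $r=\|u\|\le\|w\|_1$. Choose $y$ with $\|u-r\phi(y)\|\le\epsilon r$. Applying (2) with the additional input $y$ and weight $-r$ gives

$$
\|v-r\Phi(y)\|^2\le\epsilon^2r^2+\epsilon(\|w\|_1+r)^2\le5\epsilon\|w\|_1^2 .
$$

Since $|r-\|v\||\le\|v-r\Phi(y)\|$ and $2\sqrt5<5$, the claim follows. ∎

Inequality (2) also shows that $\|\Phi(x)-\Phi(y)\|$ and $\|\phi(x)-\phi(y)\|$ differ by at most $2\eta$.

For $g\in G$ and a subgroup $H\le G$, put

$$
\ell(g)=\max_x\|g\Phi(x)-\Phi(x)\|,\qquad \ell(H)=\max_{h\in H}\ell(h).
$$

The function $\ell$ is subadditive and invariant under inversion and conjugation. We call $H$ *small* if $\ell(H)\le1/4$. We call the model *reduced* if $G$ has no nontrivial small subnormal subgroup.

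**Proposition 5.**

1. *If $\ell(H)\le1/2$, then $\ell(H)\le40\eta$.*
2. *A subgroup generated by small subgroups that normalize each other is small.*
3. *The sphere $\mathbb S^n$ has a reduced $81\eta$-model.*

*Proof.* (Idea) Averaging over a subgroup uses weights of total mass one, whatever its order. Hence Proposition 4 applies, and errors do not accumulate. Details are in Section B.1.

We have no a-priori control of $\dim V$, or of how the points of $X$ are distributed on the sphere. The posterior variance on the realized inputs supplies a substitute.

**Proposition 6.** *There is a $G$-invariant subspace $W\subseteq V$ with $\dim W\le D$ and $\operatorname{dist}(\Phi(x),W)\le1/10$ for all $x$. In a reduced model, $G$ acts faithfully on $W$.*

*Proof.* (Idea) Use all of $X$ as inputs and adapt $\lambda$ to $|X|$. The posterior variance is small where the inputs are most crowded, and by transitivity it is constant. Details are in Section B.2.

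### 3.2 Using the Bounds

The dimension $D$ is exponential in $d$, but its base does not depend on $\epsilon$. We compare it with a volume bound whose base tends to infinity as $\epsilon\to0$.

Let $A\le G$ be abelian, with character group $\widehat A$. For $\Omega\subseteq\widehat A$, let $E_\Omega$ be the orthogonal projection of $V$ whose complexification projects onto the eigenspaces of the characters in $\Omega\cup\overline\Omega$. We write $E_\chi=E_{\{\chi\}}$.

**Proposition 7.** *Let $\kappa\ge1$ and assume $56\,\eta^{1/6}<200^{-(\kappa+2)}$. If an abelian subgroup $A$ has at most $D^\kappa$ conjugates in $G$, then some $\chi\in\widehat A$ satisfies*

$$
\|\Phi(x)-E_\chi\Phi(x)\|\le30\eta\qquad\text{for all }x\in X. \tag{3}
$$

*The subgroup $\ker\chi$ is small. Every element of $N_G(A)$ normalizes it and acts on the cyclic group $A/\ker\chi$ as the identity or by inversion.*

*Proof.* (Idea) Proposition 4 produces approximate eigenvectors of $A$ in $X$. Two different pairs of conjugate characters would give two almost orthogonal sets. One of these has so little volume that its translates cannot cover the sphere. Details are in Section B.3.

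*Proof of Theorem 3.* (Idea) A linear group of degree at most $D$ that satisfies these restrictions has a cyclic normal subgroup of bounded index. Its orbit is then close to boundedly many circles, which is impossible for $n\ge2$. Details are in Sections B.4 and B.5.

## 4 Consequences

**Vertex-transitive graphs.** Theorem 1 applies to every rescaling of every finite connected vertex-transitive graph. No assumption on the degree is needed.

**Quotients.** For finite groups, the diameter gap extends from the round sphere to a neighborhood whose size is independent of the dimension.

**Corollary 8.** *Let $n\ge2$, and let $M$ be a compact metric space with $d_{GH}(M,\mathbb S^n)\le c/2$. Then $\operatorname{diam}(M/G)\ge c/2$ for every finite group $G$ of isometries of $M$.*

*Proof.* An orbit is a finite homogeneous space at Hausdorff distance at most $\operatorname{diam}(M/G)$ from $M$. Apply Theorem 1 and the triangle inequality. ∎

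## 5 Conclusion

We showed that $\delta_n$ lies between two positive absolute constants for all $n\ge2$. Working with a misspecified but exactly invariant kernel removed the need to linearize approximate isometries, and with it the logarithmic loss. The constant we obtain is very small and we have not evaluated it. Its optimal value, and a proof that avoids the classification, are left open.

## References

- Aschbacher, M. 2000. *Finite Group Theory*, 2nd ed. Cambridge University Press.
- Benjamini, I. 2026. The uniform Gromov Hausdorff gap problem for approximating spheres by finite homogeneous spaces. arXiv:2608.01156.
- Benjamini, I.; Finucane, H.; and Tessera, R. 2017. On the scaling limit of finite vertex transitive graphs with large diameter. *Combinatorica* 37.
- Cuesta, J. 2019. (Co-)type and the linear stability of Wigner's symmetry theorem. arXiv:1907.05733.
- Cuesta, J.; and Wolf, M. M. 2019. Are almost-symmetries almost linear? *J. Math. Phys.* 60. arXiv:1812.10019.
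- Fiedler, C.; Scherer, C. W.; and Trimpe, S. 2021. Practical and rigorous uncertainty bounds for Gaussian process regression. *AAAI*. arXiv:2105.02796.
- Gelander, T. 2013. Limits of finite homogeneous metric spaces. *Enseign. Math.* 59.
- Gorenstein, D.; Lyons, R.; and Solomon, R. 1998. *The Classification of the Finite Simple Groups, Number 3*. AMS.
- Gorodski, C.; Lange, C.; Lytchak, A.; and Mendes, R. 2023. A diameter gap for quotients of the unit sphere. *J. Eur. Math. Soc.* 25.
- Green, B. 2020. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169.
- Isaacs, I. M. 1976. *Character Theory of Finite Groups*. Academic Press.
- Kalton, N. J. 2003. A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131.
- Landazuri, V.; and Seitz, G. M. 1974. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32.
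- Liebeck, M. W.; O'Brien, E. A.; Shalev, A.; and Tiep, P. H. 2011. Commutators in finite quasisimple groups. *Bull. London Math. Soc.* 43.
- Liebeck, M. W.; and Shalev, A. 2001. Diameters of finite simple groups: sharp bounds and applications. *Ann. of Math.* 154.
- Matoušková, E. 2002. Almost isometries of balls. *J. Funct. Anal.* 190.

# Supplementary Material

## A Overview of the Results Used

A group is *quasisimple* if it is perfect and simple modulo its center. A *component* of a group is a subnormal quasisimple subgroup. All groups below are finite. We use the following published results.

**(F1)** The Blaschke–Santaló inequality: an origin-symmetric convex body $K\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\operatorname{vol}(\mathbb B)^2$, where $\mathbb B$ is the unit ball.

**(F2)** Distinct components of a group commute. The product $F^*$ of the Fitting subgroup and all components contains its own centralizer (Aschbacher 2000, §31).

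**(F3)** Nonabelian simple groups have even order. With finitely many exceptions, each is alternating with Schur multiplier of order two, or of Lie type with multiplier of order prime to the defining characteristic. We also use the standard descriptions of their orders, automorphisms and root subgroups (Gorenstein, Lyons, and Solomon 1998).

**(F4)** There is an absolute $c_1>0$ such that every nontrivial complex projective representation of a simple group $S$ of Lie type and untwisted rank $r$ has degree at least $|S|^{c_1/r}$. This follows from the table of Landazuri and Seitz (1974).

**(F5)** There is an absolute $c_2$ such that, if $S$ is nonabelian simple and $\mathcal U\subseteq S$ is conjugation-invariant with $|\mathcal U|>1$, then $\mathcal U^j=S$ for all $j\ge c_2\log|S|/\log|\mathcal U|$ (Liebeck and Shalev 2001, Theorem 1.1).

**(F6)** Every element of a quasisimple group is a product of two commutators (Liebeck et al. 2011).

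## B Theory

### B.1 Proof of Proposition 5

*Part 1.* Let $P_H=|H|^{-1}\sum_{h\in H}h$ and $v=\Phi(x)-P_H\Phi(x)$. Proposition 4 gives $y$ with $\|v-\|v\|\Phi(y)\|\le10\eta$. Since $P_Hv=0$, we get

$$
\|v\|\,\|P_H\Phi(y)\|\le10\eta .
$$

The assumption $\ell(H)\le1/2$ implies $\|P_H\Phi(y)\|\ge1/2$. Therefore

$$
\|\Phi(x)-P_H\Phi(x)\|\le20\eta\qquad\text{for all }x, \tag{4}
$$

and $\ell(H)\le40\eta$.

*Part 2.* If two small subgroups have a product that is a subgroup, then this product has $\ell\le1/2$. It is small by Part 1. Now use induction.

*Part 3.* By Part 2, every subgroup $L$ has a largest small normal subgroup $R(L)$. If $L\trianglelefteq L'$, conjugation invariance of $\ell$ shows that $L'$ normalizes $R(L)$, so $R(L)\le R(L')$. Hence $R=R(G)$ contains every small subnormal subgroup of $G$.

Let $G/R$ act on the set of $R$-orbits in $X$, and put

$$
\Phi'(Rx)=P_R\Phi(x)/\|P_R\Phi(x)\| .
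$$

This map is equivariant, and (4) gives $\|\Phi'(Rx)-\Phi(x)\|\le40\eta$. Define $\phi'$ by evaluating $\phi$ at one representative of each orbit. Its image is $(40\eta+2\eta+\epsilon)$-dense, and the kernels of $\phi'$ and $\Phi'$ differ by at most $80\eta+\epsilon$. This is an $81\eta$-model.

If $H/R$ is small and subnormal in the new model, then $\ell(H)\le1/4+80\eta\le1/2$ in the old one. Thus $H$ is small and subnormal, so $H=R$. ∎

### B.2 Proof of Proposition 6

By the usual volume bound, at most $M=101^d$ Euclidean balls of radius $1/50$ cover $\mathbb S^n$. Put $N=|X|$. Some set $Y\subseteq X$ with $|Y|\ge N/M$ is mapped by $\phi$ into one of these balls. The diameter of $\Phi(Y)$ is then at most $1/25+2\eta\le1/20$.

In (1), take every point of $X$ as an input and set $\lambda=N/(400M)$. For $x\in Y$, uniform weights on $Y$ give

$$
\sigma^2(x)\le\frac1{400}+\frac\lambda{|Y|}\le\frac1{200}.
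$$

The operator $\Sigma$ commutes with $G$, so this bound holds for all $x\in X$. Summing the second expression in (1) over $X$ yields

$$
\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le\frac{N}{200\lambda}=2M .
$$

Let $W$ be the sum of the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. It is invariant, and $\dim W\le4M\le D$ because $d\ge3$. On $W^\perp$ we have $\lambda(\Sigma+\lambda I)^{-1}\succeq I/2$. Hence

$$
\operatorname{dist}(\Phi(x),W)^2\le2\sigma^2(x)\le1/100 .
$$

The kernel of the action on $W$ is a normal subgroup with $\ell\le1/5$. It is trivial in a reduced model. ∎

### B.3 Proof of Proposition 7

Fix an abelian subgroup $A$. Call $\Omega\subseteq\widehat A$ *visible* if $\|E_\Omega\Phi(x)\|\ge1/3$ for some $x$. A character is visible if its singleton is.

**Lemma 9.** *Let $\Omega_0$ be either $\widehat A$ or a set $\widehat A\setminus\{\chi_0,\bar\chi_0\}$. If $\Omega_0$ is visible, it contains a visible character.*

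*Proof.* For a function $\psi(\chi)=\sum_{a\in A}w_a\chi(a)$ on $\widehat A$, write $\|\psi\|_*=\sum_a|w_a|$. This norm is submultiplicative. We first prove a splitting rule:

> Suppose that $\Omega$ is visible, $\psi\ge0$, $\psi\ge1/2$ on $\Omega$, and $\|\psi\|_*\le3$. If four sets cover the support of $\psi$, then one of them is visible.

Since $\psi$ is real, the operator $\Psi=\sum_a2\operatorname{Re}(w_a)\,a$ acts on the $\chi$-eigenspace as $\psi(\chi)+\psi(\bar\chi)$. Choose $x$ witnessing the visibility of $\Omega$. Then $v=\Psi\Phi(x)$ has norm at least $1/6$, lies in the range of $E_{\operatorname{supp}\psi}$, and has weights of total mass at most $6$. Proposition 4 gives $y$ with

$$
\big\|\Phi(y)-v/\|v\|\big\|\le180\eta\le1/3 .
$$

Thus $\|E_{\operatorname{supp}\psi}\Phi(y)\|^2\ge4/9$. One of the four sets contributes at least $1/9$, which proves the rule.

For $B\le A$ and $\beta\in\widehat B$, let $\Omega_\beta=\{\chi\in\Omega_0:\chi|_B=\beta\}$. Its indicator is

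$$
\mathbf 1_{\Omega_\beta}(\chi)=\mathbf 1_{\Omega_0}(\chi)\cdot\frac1{|B|}\sum_{h\in B}\overline{\beta(h)}\chi(h).
$$

Indicators of single characters have norm one, so $\|\mathbf 1_{\Omega_\beta}\|_*\le3$ for every $B$.

We start with $B=1$ and enlarge $B$ while keeping some $\Omega_\beta$ visible. Take $a\in A\setminus B$. For a closed arc $I$ of the unit circle, put

$$
\Omega(I)=\{\chi\in\Omega_\beta:\chi(a)\in I\}.
$$

The rule with $\psi=\mathbf 1_{\Omega_\beta}$ gives a visible $\Omega(I)$ with $I$ of length $\pi/2$.

Now suppose that $\Omega(I)$ is visible and $I$ has length $\theta\le\pi/2$. Let $\Lambda$ be the tent function of height one supported on the concentric arc of length $2\theta$. Then $\Lambda\ge1/2$ on $I$. It is a translate of the normalized autocorrelation of an indicator, so its Fourier coefficients have absolute sum one. The rule therefore applies to

$$
\psi(\chi)=\mathbf 1_{\Omega_\beta}(\chi)\,\Lambda(\chi(a)).
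$$

It gives a visible $\Omega(I')$ with $I'$ of length $\theta/2$.

After finitely many halvings, the arc contains only one $|A|$-th root of unity. The characters in the visible set then agree on $\langle B,a\rangle$, and we can replace $B$ by this group. When $B=A$, the visible set is a singleton. ∎

For $Y\subseteq X$, let $\mathcal P_r(Y)$ be the largest size of a subset whose images under $\Phi$ have mutual distances at least $r$. This quantity is $G$-invariant and subadditive in $Y$.

A maximal such subset of $X$ is mapped by $\phi$ to an $(r+3\eta)$-net of $\mathbb S^n$. Dropping one coordinate gives a net of the unit ball of $\mathbb R^n$. Comparing volumes, we obtain

$$
\mathcal P_r(X)\ge(r+3\eta)^{-n}. \tag{5}
$$

**Lemma 10.** *Let $Y_1,Y_2\subseteq X$ be nonempty sets with $|\tilde k|\le60\eta$ on $Y_1\times Y_2$. If a subgroup $L$ preserves each of them, then $|G:L|\ge(56\,\eta^{1/6})^{-d}$.*

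*Proof.* Put $K_i=\operatorname{conv}(\pm\phi(Y_i))+\eta\mathbb B$. For $u_i\in K_i$ we have

$$
|\langle u_1,u_2\rangle|\le60\eta+\epsilon+2\eta+\eta^2\le64\eta .
$$

Thus $K_2\subseteq64\eta K_1^\circ$. By (F1), some $i$ satisfies $\operatorname{vol}(K_i)\le(64\eta)^{d/2}\operatorname{vol}(\mathbb B)$.

Points that are $4\eta$-separated under $\Phi$ are $2\eta$-separated under $\phi$. For points of $Y_i$, this gives disjoint open balls of radius $\eta$ in $K_i$. Hence $\mathcal P_{4\eta}(Y_i)\le8^d\eta^{-d/2}$.

The set $Y_i$ has at most $|G:L|$ translates, and they cover $X$. By (5),

$$
|G:L|\ge(7\eta)^{-(d-1)}8^{-d}\eta^{d/2}\ge56^{-d}\eta^{1-d/2}.
$$

Finally, $d/2-1\ge d/6$ because $d\ge3$. ∎

We now prove the proposition. By Lemma 9, a visible character exists. For each visible $\chi$, put

$$
Y_\chi=\{y\in X:\|\Phi(y)-E_\chi\Phi(y)\|\le30\eta\}.
$$

The projection $E_\chi$ is a real combination of elements of $A$ with total weight at most $2$. Proposition 4 therefore shows that $Y_\chi$ is nonempty.

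Moreover, $E_\chi$ preserves $W$, and $E_\chi W\ne0$ because $1/3>1/10$. Different pairs $\{\chi,\bar\chi\}$ have projections with orthogonal ranges. Hence there are at most $D$ visible pairs, and $N_G(A)$ permutes them.

Suppose that $\chi$ and $\chi'$ belong to different visible pairs. By orthogonality, $|\tilde k|\le60\eta$ on $Y_\chi\times Y_{\chi'}$. The subgroup of $N_G(A)$ fixing both pairs preserves both sets and has index at most $D^{\kappa+2}$ in $G$. This contradicts Lemma 10 and the assumption on $\eta$.

So there is exactly one visible pair $\{\chi,\bar\chi\}$. It is fixed by $N_G(A)$, which proves the assertion about the normalizer.

Suppose that $v=\Phi(x)-E_\chi\Phi(x)$ has norm greater than $30\eta$. Its weights have total mass at most $3$, so Proposition 4 gives $y$ with $\|\Phi(y)-v/\|v\|\|\le1/2$. Then $\widehat A\setminus\{\chi,\bar\chi\}$ is visible, and Lemma 9 yields a second visible pair. This contradiction proves (3). Since $\ker\chi$ fixes the range of $E_\chi$, we also get $\ell(\ker\chi)\le60\eta$. ∎

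### B.4 A Lemma on Quasisimple Groups

**Lemma 11.** *There is an absolute integer $b\ge1$ with the following property. Let $T$ be quasisimple with $|T|>b$ and with a faithful complex representation of degree at most $D$. Then $T$ has an abelian subgroup $A$ such that:*

- *(a) $A$ has at most $D^b$ images under $\operatorname{Aut}(T)$.*
- *(b) Either $A$ is not cyclic, or $N_T(A)$ induces an automorphism of $A$ other than the identity and inversion.*
- *(c) For each $1\ne a\in A$, some conjugates of $a$ generate an abelian subgroup $U$ such that every element of $T$ is a product of at most $b$ conjugates of elements of $U$.*

*Proof.* Put $S=T/Z(T)$. Each $S$ has finitely many quasisimple covers, so we may exclude finitely many $S$ by increasing $b$. By (F3), we can assume that $S$ is alternating or of Lie type. Let $p=3$ in the first case, and let $p$ be the defining characteristic in the second. We can assume $p\nmid|Z(T)|$.

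Every $p$-subgroup of $S$ then lifts uniquely to an isomorphic subgroup of $T$, compatibly with conjugation and automorphisms. We construct $A$ and $U$ as $p$-subgroups of $S$.

For (c), it suffices that the union of the conjugates of $U$ has at least $|S|^{c_3}$ elements, for an absolute $c_3>0$. Indeed, by (F5), every element of $T$ is then a product of boundedly many such elements and one central element. Central factors cancel in commutators, so (F6) gives (c).

*Alternating groups.* Let $S=\operatorname{Alt}(m)$ with $m$ large, and take the noncyclic group $A=\langle(123),(456)\rangle$. It has at most $m^6$ images under automorphisms. Since $T$ contains an elementary abelian $3$-group of rank $\lfloor m/3\rfloor$, we have $D\ge\lfloor m/3\rfloor$. This gives (a).

Given $a\ne1$, generate $U$ by a maximal family of conjugates of $a$ with disjoint supports. Their product consists of $j\le m/3$ three-cycles and at most five fixed points. Its centralizer has order at most $120\cdot3^jj!$, which is at most $|S|^{1/2}$ for large $m$. This gives (c).

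*Lie type of rank $r\le20$.* By (F4), $|S|\le D^{20/c_1}$. Since $|\operatorname{Aut}(S)|\le|S|^2$, every subgroup satisfies (a).

Applying (F4) to the permutation representation on a nontrivial conjugacy class shows that the class has at least $|S|^{c_1/20}$ elements. Hence (c) holds with $U=\langle a\rangle$.

For (b), take $A\cong C_p\times C_p$ if such a subgroup exists. Apart from finitely many groups, the only remaining case is $S=\operatorname{PSL}_2(p)$. There we take a Sylow $p$-subgroup, on which the normalizer induces $(p-1)/2>2$ automorphisms.

*Lie type of rank $r>20$.* Here $S$ is classical. Let its natural module have dimension $m$ over $\mathbb F_q$, so that $q$ is a square in the unitary case. Then $r<m\le2r+1$ and $q^{m^2/8}\le|S|\le q^{m^2}$. By (F4),

$$
q^m\le D^{8/c_1}. \tag{6}
$$

Put $s=\lfloor m/5\rfloor$. The perfect classical matrix group covering $S$ contains $\operatorname{SL}_{2s}(q)$. In the linear case, this subgroup acts on a direct summand. In the other cases, it acts on a dual pair of totally singular subspaces and fixes their orthogonal complement. Its $p$-subgroups embed in $S$.

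Inside $\operatorname{SL}_{2s}(q)$, with matrix units $e_{ij}$, take

$$
A=\{I+xe_{12}+ye_{13}:x,y\in\mathbb F_p\}\cong C_p\times C_p .
$$

This group satisfies (b). On the natural module, each of its elements differs from the identity by a matrix of rank at most two. There are at most $q^{4m}$ such matrices, so $A$ has at most $q^{8m}$ conjugates. Together with $|\operatorname{Out}(S)|\le q^m$ and (6), this proves (a).

Every $1\ne a\in A$ is a transvection of $\operatorname{SL}_{2s}(q)$, and all transvections in that group are conjugate. The abelian group

$$
U=\left\{\begin{pmatrix}I&Y\\0&I\end{pmatrix}:Y\in\mathbb F_q^{s\times s}\right\}
$$

is generated by transvections and has order $q^{s^2}\ge|S|^{1/50}$. This proves (c). ∎

### B.5 Proof of Theorem 3

Take $b$ from Lemma 11, and put $\kappa=2b+2$ and $J=8b\,(4b)!$. Fix $0<\eta\le10^{-3}$ with

$$
56\,\eta^{1/6}<200^{-(\kappa+2)},\qquad 80b\eta\le\frac14,\qquad 103^2J\eta<1. \tag{7}
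$$

None of these conditions involves $n$. Choose $\epsilon_0$ with $81\sqrt{\epsilon_0}=\eta^2$, and suppose that an $\epsilon_0$-model exists. Proposition 5 gives a reduced $\eta^2$-model, with which we now work. By Proposition 6, its group $G$ acts faithfully on a space $W$ of dimension at most $D$.

**Step 1: Abelian normal subgroups.** Let $Z$ be maximal among the abelian normal subgroups of $G$. Apply Proposition 7 to $Z$, and let $\chi$ be the resulting character. Its kernel is small and normal, hence trivial. So $Z$ is cyclic, and $G_0=C_G(Z)$ has index at most two.

**Step 2: The Fitting subgroup $F$ of $G_0$ satisfies $|F:Z|\le4$.** The center of $F$ is abelian, normal in $G$, and contains $Z$. It therefore equals $Z$. Define $Q$ by $Q/Z=Z(F/Z)$. The same argument gives $Z(Q)=Z$.

Since $E_\chi W\ne0$, the complexification of $W$ contains an irreducible representation of $Q$ that is faithful on $Z$. It is faithful on $Q$, because $Q$ is nilpotent with center $Z$. As $Q/Z$ is abelian, its degree is $|Q:Z|^{1/2}$ (Isaacs 1976, Theorem 2.31). Thus $|Q:Z|\le D^2$.

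Let $A$ be a maximal abelian subgroup of $Q$. It contains $Z$ and is normal in $Q$. For $a,a'\in A$, the group $\langle a,a',Z\rangle$ has at most $D^4\le D^\kappa$ conjugates in $G$, and all its subgroups are subnormal in $G$. By Proposition 7 and reducedness, it is cyclic.

It follows that $A$ is cyclic and is itself of this form. By Proposition 7, each element of $Q$ centralizes or inverts $A$. Since $C_Q(A)=A$, we get $|Q:A|\le2$. If $Q=A$, then $Q=Z$. Otherwise some element inverts $A$, so all squares in $A$ lie in $[Q,Q]\le Z$, and $|A:Z|\le2$. In both cases $|Q:Z|\le4$.

It remains to show that $F=Q$. Commutators define a homomorphism $F\to\operatorname{Hom}(Q/Z,Z)$ with kernel $C_F(Q)$. The target has order at most $|Q:Z|$, and the image of $Q$ already has this order. Hence $F=Q\,C_F(Q)$. The normal subgroup $C_F(Q)/Z$ of the nilpotent group $F/Z$ meets the center $Q/Z$ trivially. It is therefore trivial, and $F=Q$.

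**Step 3: Every component of $G$ has order at most $b$.** First, $G$ has at most $D$ components. To see this, decompose the complexification of $W$ under their product. An irreducible summand is a tensor product, so if $j$ components act nontrivially on it, its dimension is at least $2^j\ge j$. Every component acts nontrivially on some summand.

Suppose that a component $T$ has order greater than $b$, and take $A$ from Lemma 11. By (a), $A$ has at most $D^{b+1}$ conjugates in $G$. Proposition 7 and (b) show that $A$ contains a nontrivial small subgroup. Choose $a\ne1$ in it.

The group $U$ in (c) is generated by commuting conjugates of $\langle a\rangle$. By Proposition 5, $\ell(U)\le40\eta$. Hence $\ell(T)\le40b\eta\le1/4$, contrary to reducedness.

**Step 4: There is at most one component.** Suppose that $T_1\ne T_2$ are components. Choose $a_i\in T_i$ whose image in $T_i/Z(T_i)$ has order two. The group $A=\langle a_1,a_2\rangle$ is abelian and has at most $(bD)^2\le D^\kappa$ conjugates. By Proposition 7, it has a small subgroup $B$ with $A/B$ cyclic.

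The image of $A$ in $\operatorname{Inn}(T_1)\times\operatorname{Inn}(T_2)$ is $C_2\times C_2$. Therefore some $g\in B$ acts nontrivially on one of the two simple quotients, say on $T_1/Z(T_1)$.

The commutators $[t,g]$ with $t\in T_1$ generate a noncentral normal subgroup of $T_1$, which must be $T_1$. Each has $\ell\le2\ell(g)\le80\eta$. Every element of $T_1$ is a product of at most $|T_1|\le b$ of them. Thus $\ell(T_1)\le80b\eta\le1/4$, again contrary to reducedness.

**Step 5: $|G:Z|\le J$.** Let $F^*=F^*(G_0)$. Components of $G_0$ are components of $G$, so Steps 2–4 give $|F^*:Z|\le4b$. By (F2) and the maximality of $Z$,

$$
C_{G_0}(F^*)=Z(F^*)=Z .
$$

Thus $G_0/Z$ acts faithfully on $F^*$ and fixes $Z$ pointwise. There are at most $(4b)!$ possible actions on $F^*/Z$. The automorphisms that are trivial on both $Z$ and $F^*/Z$ correspond to elements of $\operatorname{Hom}(F^*/Z,Z)$, of which there are at most $4b$. With $|G:G_0|\le2$, this gives $|G:Z|\le J$.

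**Step 6: The contradiction.** By Step 5, $X$ is a union of at most $J$ orbits of $Z$. The image of each orbit under $E_\chi\Phi$ lies on a circle of radius at most one. By (3), points that are $100\eta$-separated under $\Phi$ are $40\eta$-separated under $E_\chi\Phi$. Each orbit therefore contains at most $2\pi/(40\eta)\le1/\eta$ such points.

Using (5) and $n\ge2$, we obtain

$$
(103\eta)^{-2}\le\mathcal P_{100\eta}(X)\le J/\eta .
$$

This contradicts (7). Hence no $\epsilon_0$-model exists. ∎
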